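\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The PAC Complexity of Thompson Sampling\\ on Arbitrary Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling is usually analysed through its regret, which says little
about any particular episode. We ask how long it takes until the policy it
plays is probably approximately correct (PAC) in each later episode. For an
arbitrary class of models, the answer is given by one quantity, the
\emph{conflict dimension} $\kappa(\eps)$. On a class of $N$ models, under any
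prior and with any side information, unmodified Thompson sampling plays an
$\eps$-suboptimal policy in episode $t$ with probability
$O(\kappa(\eps)\log(Nt)/t)$. For infinite classes a covering number replaces
$N$. Conversely, on every class, some prior and one piece of side information
make it err with constant probability at time $\Omega(\kappa(\eps))$. This gives
$t^{-1/2}$ last-iterate rates for linear MDPs and for all MDPs of bounded
coverability, including low-rank MDPs with unknown features. Regret is governed
by a version of the same dimension in which conflicting models are drawn
independently, and the two can be arbitrarily far apart. The sample complexity
contains a factor $1/\delta$, which quickly decaying reward bonuses cannot
remove. A disagreement bonus on the sampling weights reduces it to
$\log(1/\delta)$ on every finite class.
\end{abstract}

\section{INTRODUCTION}

A model-based reinforcement learning agent has to act while it is still
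estimating its environment. Thompson sampling (TS) handles this with a simple
rule: draw a model from the posterior, follow its optimal policy for one
episode, and update \cite{thompson,strens}. The rule makes sense for any class
of models, and its Bayesian regret has been bounded for many classes
\cite{orv,ovr,rvr,goo}.

A regret bound controls a sum over episodes. It does not say that the agent will
be reliable in a given episode, or that it will stay reliable once it has become
so. Prasanna, Chandar and Ravindran \cite{tseb} asked for a PAC guarantee for
TS. They tracked learning through an ``$f$-function'', a measure of the distance
between the sampled and the true model. They argued that plain TS explores too
little to be PAC, and proposed TSEB, which adds a multiple of this distance to
the rewards. Their work raises three questions. When is TS PAC? How does that
differ from having low regret? What does a bonus buy?

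We study these questions for arbitrary model classes. The right $f$-function
turns out to be the discrepancy between two sampled models along the trajectory
of a third. Call two models \emph{conflicting} if the optimal policy of one is
$\eps$-suboptimal in the other. The conflict dimension $\kappa(\eps)$ is the
reciprocal of the smallest discrepancy of any distribution that can be split
into conflicting pairs.

The contributions are the following.
\begin{itemize}
\item On every class, the number of episodes after which TS is
$(\eps,\delta)$-correct, in the worst case over priors and side information,
lies between $\Omega(\kappa(\eps))$ and
$\widetilde O(\kappa(\eps)\log N/\delta)$ (Theorem~\ref{main}). There is also a
version for all episodes simultaneously (Theorem~\ref{all}).
\item For MDPs with horizon $H$ and coverability or linear dimension $C$, we
have $\kappa(\eps)=O(H^2C/\eps^2)$ (Proposition~\ref{mdp}). No bound on the
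eluder dimension is needed.
\item Independent pairs govern regret, while arbitrarily coupled pairs govern
the PAC property (Theorem~\ref{regret} and Section~\ref{twin}).
\item The product $\kappa(\eps)\log N/\delta$ is attained, even by TS with a
bonus like that of TSEB (Theorem~\ref{tight}). A bonus on the sampling weights
removes the factor $1/\delta$ on every finite class (Theorem~\ref{bonus}).
\end{itemize}

Section 2 fixes notation and Section 3 states the algorithms. Section 4 contains
the PAC analysis and Section 5 treats regret. Section 6 works out two domains
that show the limits of the bounds. Sections 7 and 8 give related work and
conclusions.

\section{PRELIMINARIES}

Let $\M$ be a class of models. Running policy $\pi$ for one episode in model $M$
produces an observation, such as a trajectory, with law $M(\pi)$, and has value
$V_M(\pi)\in[0,1]$. For each $\pi$ the laws $M(\pi)$ have densities
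$M(o\mid\pi)$ with respect to a common $\sigma$-finite measure. All spaces are
standard Borel and all maps are measurable. Fix an optimal policy $\pi_M$ for
each model, and let
\[
\Delta(M,M')=V_M(\pi_M)-V_M(\pi_{M'})\in[0,1]
\]
be the loss from acting on $M'$ when $M$ is true.

\paragraph{Size of the class.}
Let $N_T$ be the least number of functions $u_j(o\mid\pi)\ge0$, each of integral
at most $1+1/T$ for every $\pi$, such that every model satisfies $M\le u_j$
pointwise for some $j$. Then $N_T$ is nondecreasing in $T$, and $N_T\le|\M|$.
Put
\[
L_T=\log(eN_TT^3).
\]

\paragraph{The $f$-function.}
Let $D(P,Q)=1-\int\sqrt{PQ}=\frac12\|\sqrt P-\sqrt Q\|_2^2$ be the squared
Hellinger distance. It is convex, $\sqrt D$ is a metric, and total variation is
at most $\sqrt{2D}$. For a distribution $p$ on $\M$, define
\[
f(p)=\E\,D\big(M^1(\pi_{M^3}),M^2(\pi_{M^3})\big),
\qquad M^1,M^2,M^3\ \text{i.i.d.}\sim p .
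\]
For i.i.d.\ vectors in a Hilbert space, $\E\|X-X'\|^2\le2\E\|X-c\|^2$ for every
$c$. So for any family of laws $Q(\pi)$,
\begin{equation}\label{ref}
f(p)\le 2\iint D\big(M(\pi_{M'}),Q(\pi_{M'})\big)\,p(dM)\,p(dM').
\end{equation}

\paragraph{The conflict dimension.}
For a distribution $\nu$ on pairs of models, let $\bar\nu$ be the average of its
two marginals. Define
\[
\kappa(\eps)=\sup\Big\{\frac1{f(\bar\nu)}\ :\
\Delta(M,M')>\eps\ \text{ for $\nu$-almost all }(M,M')\Big\}.
\]
If no pair has $\Delta>\eps$, set $\kappa(\eps)=0$. Otherwise
$\kappa(\eps)\in[1,\infty]$. The supremum is unchanged if $\nu$ must have finite
support. Indeed, if $\nu_n$ is the empirical measure of $n$ draws from $\nu$,
then $f(\bar\nu_n)\to f(\bar\nu)$ in probability, by the law of large numbers
for bounded $V$-statistics.

\section{THE ALGORITHMS}

\paragraph{Thompson sampling.}
The true model $M^*$ is drawn from a known prior $\mu$. Let $\F_t$ contain
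everything the agent has seen or drawn before episode $t$, and let $p_t$ be the
law of $M^*$ given $\F_t$. TS draws $M_t\sim p_t$ with fresh randomness and
plays $\pi_t=\pi_{M_t}$. Given $(\F_t,M^*,M_t)$, the observation $O_t$ has law
$M^*(\pi_t)$.

We allow $\F_t$ to include \emph{side information}. This means any further
random variables, of known joint law with $M^*$ and the past, that are delivered
between episodes. A batch of logged data is an example. A guarantee that allows
side information says that such data cannot make a reliable agent unreliable.

\paragraph{Thompson sampling with a disagreement bonus (TSDB).}
The second algorithm is for a finite class of $N\ge2$ models. It also samples
one model per episode and plays its optimal policy. It flattens the posterior
and gives each model a bonus for conflicting with other plausible models.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
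\textbf{Algorithm 1: TSDB.} Input: $\delta\in(0,1)$. Let $p_1$ be uniform on
$\M$. In episode $t$:
\begin{enumerate}
\item Let $S_t=\{M: p_s(M)\ge\delta/(2N)\text{ for all }s\le t\}$.
\item For $j\ge1$ let
$\mathcal C^j_t=\{(M,M')\in S_t^2:\max(\Delta(M,M'),\Delta(M',M))>2^{-j}\}$.
The \emph{level} of the episode is the least $j$ with
$\mathcal C^j_t\ne\emptyset$, or $\infty$ if there is none.
\item At level $j<\infty$, compute the bonus
$\rho_t(M)=\sum_{M':(M,M')\in\mathcal C^j_t}p_t(M')^{1/4}$, and draw $M_t$ with
probability proportional to $p_t(M)^{1/4}\rho_t(M)$. At level $\infty$, take any
$M_t\in S_t$ (any model if $S_t$ is empty).
\item Play $\pi_{M_t}$ and update $p_t$ by Bayes' rule.
\end{enumerate}
\end{minipage}}
\end{center}

Our interest in TSDB is statistical. As written, it enumerates pairs of models.

\section{THEORETICAL ANALYSIS}

We first show that the discrepancy along a run of TS has a small sum. Let
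$\bar M_s(\pi)=\int M(\pi)\,p_s(dM)$ be the predictive law, and let
\[
J_s(M)=\int D\big(M(\pi_{M'}),\bar M_s(\pi_{M'})\big)\,p_s(dM').
\]
The argument is a standard one for likelihood-based estimators \cite{zhang06}.

\begin{theorem}\label{sum}
For TS with any prior and any side information,
\[
\Pp\Big(\sum_{s\le T}J_s(M^*)>\frac{L_T}2\Big)\le\frac1T
\qquad\text{and}\qquad
\E\sum_{s\le T}f(p_s)\le\log(eN_T).
\]
\end{theorem}

\begin{proof}
Let $R_{s,t}(M)=\prod_{s\le r<t}M(O_r\mid\pi_r)/\bar M_r(O_r\mid\pi_r)$. Given
$(\F_r,M_r)$, the observation $O_r$ has law $\bar M_r(\pi_r)$. Hence, for
$t-s\le T$,
\begin{equation}\label{lr}
\E R_{s,t}(M^*)\le\sum_{j\le N_T}\E\prod_{s\le r<t}
\frac{u_j(O_r\mid\pi_r)}{\bar M_r(O_r\mid\pi_r)}\le eN_T .
\end{equation}
Write $R=R_{1,T+1}(M^*)$ and $J=\sum_{s\le T}J_s(M^*)$. We have
\[
\E\big[R_{s,s+1}(M^*)^{-1/2}\mid\F_s,M^*\big]=1-J_s(M^*)\le e^{-J_s(M^*)},
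\]
so $\E[R^{-1/2}e^J]\le1$. By H\"older's inequality,
\[
\E e^{2J/3}\le\big(\E[R^{-1/2}e^J]\big)^{2/3}(\E R)^{1/3}\le(eN_T)^{1/3}.
\]
Markov's inequality gives the first claim. Jensen's inequality gives
$\E J\le\frac12\log(eN_T)$, and \eqref{ref} gives $\E f(p_s)\le2\E J_s(M^*)$.
\end{proof}

\noindent\textbf{PAC time.} Let $T(\eps,\delta)$ be the least $T\ge1$ such that
$\Pp(\Delta(M^*,M_t)>\eps)\le\delta$ for every $t\ge T$, every prior on $\M$,
and all side information.

\begin{theorem}\label{main}
The following hold for TS on every model class and for every $\eps>0$.
\begin{enumerate}
\item[(a)] For every prior, all side information, and all $t\ge T$,
\[
\Pp\big(\Delta(M^*,M_t)>\eps\big)\le\frac{3\kappa(\eps)L_T}{T}.
\]
\item[(b)] For every $t<\kappa(\eps)/1600$ there are a prior and one piece of
side information for which $\Pp(\Delta(M^*,M_t)>\eps)\ge1/16$.
\end{enumerate}
In particular, if $|\M|=N$, $\kappa(\eps)>0$ and $\delta<1/16$, then
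\[
\frac{\kappa(\eps)}{1600}\ \le\ T(\eps,\delta)\ \le\
O\Big(\frac{\kappa(\eps)}{\delta}\log\frac{N\kappa(\eps)}{\delta}\Big).
\]
\end{theorem}

\noindent\emph{Outline of the Proof.}
Seen from an earlier episode $s$, the true model and the future sample $M_t$
both have law $p_s$. Whatever is learned in between affects only how the two are
coupled. If they conflict with appreciable probability, then an appreciable part
of $p_s$ splits into conflicting pairs, and the discrepancy at time $s$ cannot
be small. So a likely error at time $t$ forces discrepancy in \emph{every}
earlier episode, which Theorem~\ref{sum} forbids. For the converse, we show that
TS learns almost nothing during its first $c/f(\mu)$ episodes. We then tell it
which conflicting pair contains the truth.

\begin{lemma}\label{couple}
Let $\Gamma\ge1$. Let $M'$ be a random model, and let $\A$ be an event on which
$\Delta(M^*,M')>\eps$. Suppose that for all $s\le T$ and all measurable $B$,
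\begin{equation}\label{dom}
\Pp(\A,\ M'\in B\mid\F_s)\le\Gamma\,p_s(B).
\end{equation}
Then $\Pp(\A)\le3\Gamma\kappa(\eps)L_T/T$.
\end{lemma}

\begin{proof}
We may assume $1\le\kappa(\eps)<\infty$. The set
$B_0=\{M:\sum_{s\le T}J_s(M)>L_T/2\}$ is determined by $\F_T$, and
$\E\,p_T(B_0)=\Pp(M^*\in B_0)\le1/T$ by Theorem~\ref{sum}. Let
$\A'=\A\cap\{M^*\notin B_0,\ M'\notin B_0\}$. By \eqref{dom} at $s=T$,
\[
\Pp(\A)\le\Pp(\A')+(1+\Gamma)/T.
\]

Put $a_s=\Pp(\A'\mid\F_s)$. When $a_s>0$, let $\nu_s$ be the law of $(M^*,M')$
given $\F_s$ and $\A'$. It is carried by pairs with $\Delta>\eps$, and
$\bar\nu_s\le\Gamma p_s/a_s$ as measures. Apply \eqref{ref} with $Q=\bar M_s$,
and use this domination for the model that chooses the policy:
\[
\frac1{\kappa(\eps)}\le f(\bar\nu_s)\le\frac{2\Gamma}{a_s}\int J_s\,d\bar\nu_s
=\frac{\Gamma}{a_s^2}\,
\E\big[\one_{\A'}\big(J_s(M^*)+J_s(M')\big)\mid\F_s\big].
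\]
Multiply by $\kappa(\eps)a_s^2$, take expectations and sum over $s\le T$. On
$\A'$ the two sums of $J_s$ add up to at most $L_T$. Therefore
\[
T\,\Pp(\A')^2\le\sum_{s\le T}\E a_s^2\le\Gamma\kappa(\eps)L_T\,\Pp(\A').
\]
So $\Pp(\A')\le\Gamma\kappa(\eps)L_T/T$. The claim follows because
$\kappa(\eps)L_T\ge1$.
\end{proof}

For the converse, fix a finitely supported prior $\mu$ and allow no side
information. Let $\Pp_0$ be the law of the history when the agent follows the TS
rule for $\mu$, but each observation is drawn afresh from the prior predictive
law $\bar M_1(\pi_s)$. For $M$ in the support of $\mu$, put
\[
\Lambda_t(M)=\prod_{s<t}\frac{M(O_s\mid\pi_s)}{\bar M_1(O_s\mid\pi_s)},
\qquad Z_t=\sum_M\mu(M)\Lambda_t(M).
\]
The agent samples from $p_t=\mu\Lambda_t/Z_t$. If $Z_t=0$, we let it sample from
$\mu$. Under $\Pp_0$, $\Lambda_t(M)$ is a martingale of mean one. It is the
density, with respect to $\Pp_0$, of the law of the history when $M$ is true.

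\begin{lemma}\label{slow}
Let $b_t(M)=\Pp_0(\Lambda_t(M)\le1/2)$. Then
$\sum_M\mu(M)b_t(M)\le400\,t\,f(\mu)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $s$ with $Z_s<1/4$, and $\sigma_M$ the first $s$ with
$\Lambda_s(M)\notin(1/2,2)$. Put $\zeta=\min(t,\sigma,\sigma_M)$. On
$\{s<\zeta\}$,
\begin{align*}
\E_0\big[\sqrt{\Lambda_s(M)}-\sqrt{\Lambda_{s+1}(M)}\ \big|\ \F_s\big]
&=\sqrt{\Lambda_s(M)}\sum_{M'}p_s(M')D\big(M(\pi_{M'}),\bar M_1(\pi_{M'})\big)\\
&\le4\sqrt2\sum_{M'}\mu(M')\Lambda_s(M')D\big(M(\pi_{M'}),\bar M_1(\pi_{M'})\big).
\end{align*}
The last expression is nonnegative and has mean $4\sqrt2J_1(M)$. Since
$\E_0\Lambda_\zeta(M)=1$,
\[
\E_0\big(1-\sqrt{\Lambda_\zeta(M)}\big)^2
=2\big(1-\E_0\sqrt{\Lambda_\zeta(M)}\big)\le8\sqrt2\,tJ_1(M).
\]
If $\zeta=\sigma_M$, the square is at least $(1-2^{-1/2})^2$. Hence
$\Pp_0(\sigma_M\le\min(t,\sigma))\le132\,tJ_1(M)$. By convexity of $D$, we also
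have $\sum_M\mu(M)J_1(M)\le f(\mu)$.

If $\sigma\le t$, then models of total $\mu$-mass more than $1/2$ have
$\Lambda_\sigma(M)\le1/2$, and hence $\sigma_M\le\sigma$. Markov's inequality
gives $\Pp_0(\sigma\le t)\le264\,tf(\mu)$. Finally, $\Lambda_t(M)\le1/2$ implies
that $\sigma_M\le\min(t,\sigma)$ or $\sigma\le t$. Adding the two bounds proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) For $s\le T\le t$ we have
$\Pp(M_t\in B\mid\F_s)=\E[p_t(B)\mid\F_s]=p_s(B)$. Apply Lemma~\ref{couple} with
$M'=M_t$ and $\Gamma=1$.

(b) Choose a finitely supported $\nu$ on pairs with $\Delta>\eps$ such that
$1600\,tf(\bar\nu)\le1$. Draw $(M^0,M^1)\sim\nu$ and an independent fair bit
$i$, and let $M^*=M^i$. The prior is $\mu=\bar\nu$. The side information is the
pair $(M^0,M^1)$, revealed just before episode $t$.

Write $\Lambda^k=\Lambda_t(M^k)$. After the pair is revealed, the posterior
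probability of $M^1$ is $\Lambda^1/(\Lambda^0+\Lambda^1)$. TS errs if $i=0$ and
$M_t=M^1$. With the convention $0/0=0$, this has probability
\[
\E_\nu\E_0\Big[\frac{\Lambda^0\Lambda^1}{2(\Lambda^0+\Lambda^1)}\Big]
\ge\frac18\,\E_\nu\big[1-b_t(M^0)-b_t(M^1)\big]
\ge\frac18\big(1-800\,tf(\mu)\big)\ge\frac1{16}.
\]
Here we used that the integrand is at least $1/8$ when both $\Lambda^k$ exceed
$1/2$, and then Lemma~\ref{slow}.
\end{proof}

The PAC-MDP criterion considered in \cite{tseb} counts the times at which the
agent's behaviour is not $\eps$-optimal. The behaviour of TS is randomized, and
its suboptimality in the true model is
\[
g_t=\int\Delta(M^*,M)\,p_t(dM).
\]
The next result controls all the $g_t$ at once.

\begin{theorem}\label{all}
For TS with any prior and no side information,
\[
\Pp\Big(\max_{T<t\le2T}g_t>\eps\Big)
\le\frac{14L_{2T}^2}{\eps T}\int_{\eps/2}^1\kappa(u)\,du .
\]
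In particular, suppose that $|\M|=N$ and $\kappa(u)\le d/u^2$ for all $u$. Then
with probability at least $1-\delta$, we have $g_t\le\eps$ in every episode
after the first $\widetilde O(d\log^2N/(\eps^2\delta))$.
\end{theorem}

\begin{proof}
Let $\tau$ be the first $t\in(T,2T]$ with $g_t>\eps$, and let $\mathcal E$ be
the event that there is one. The event $\{\tau=t\}$ is determined by
$(\F_t,M^*)$, and $M_t$ has law $p_t$ given $(\F_t,M^*)$.

Put $U=eN_{2T}T^3$. Let $\mathcal G$ be the event that $R_{s,t}(M_t)\le U$ for
all $s\le T<t\le2T$. The variable $R_{s,t}(M_t)$ has the same law as
$R_{s,t}(M^*)$, so \eqref{lr} and a union bound give
$\Pp(\mathcal G^c)\le1/T$.

Without side information, $R_{s,t}$ is the density $dp_t/dp_s$. For each fixed
$M$, the process $(R_{s,t}(M))_{t\ge s}$ is a nonnegative supermartingale
starting at one. By Ville's maximal inequality, for $s\le T$,
\begin{align*}
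\Pp(\mathcal E\cap\mathcal G,\ M_\tau\in B\mid\F_s)
&\le\int_B\E\Big[\sum_t\one\{\tau=t\}R_{s,t}(M)\one\{R_{s,t}(M)\le U\}
\ \Big|\ \F_s\Big]p_s(dM)\\
&\le\int_B\E\Big[\min\big(U,\sup_{t\ge s}R_{s,t}(M)\big)\ \Big|\ \F_s\Big]p_s(dM)\\
&\le(1+\log U)\,p_s(B).
\end{align*}
So Lemma~\ref{couple} applies with $M'=M_\tau$ and $\Gamma=2L_{2T}$. Adding
$\Pp(\mathcal G^c)$ gives, for every $u>0$,
\[
\Pp\big(\mathcal E,\ \Delta(M^*,M_\tau)>u\big)\le7\kappa(u)L_{2T}^2/T .
\]
(If $\kappa(u)=0$, the event is empty.) Consequently
\[
\eps\,\Pp(\mathcal E)\le\E\big[\one_{\mathcal E}\,\Delta(M^*,M_\tau)\big]
\le\frac\eps2\,\Pp(\mathcal E)+\frac{7L_{2T}^2}T\int_{\eps/2}^1\kappa(u)\,du .
\]
This is the first claim. If $\kappa(u)\le d/u^2$, the bound is at most
$28dL_{2T}^2/(\eps^2T)$. Summing over the blocks $(2^kT,2^{k+1}T]$ gives the
second claim.
\end{proof}

The disagreement bonus gives a logarithmic dependence on $\delta$, with the same
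dimension. The guarantee holds for every fixed model, and for the policies that
are actually played.

\begin{theorem}\label{bonus}
Run TSDB on a class of $N$ models, with any fixed true model $M^*\in\M$. With
probability at least $1-\delta$, the following holds for all $k\ge1$. Every
policy played after the first
\[
6\sum_{j=1}^k\kappa(2^{-j})\log\frac{2Nj}{\delta}
\]
episodes is $2^{-k}$-optimal.
\end{theorem}

\begin{proof}
Let $\ell_t(M)=p_t(M)/p_t(M^*)$. This likelihood ratio is a nonnegative
supermartingale starting at one, and $1/p_t(M^*)=\sum_M\ell_t(M)$. By Ville's
inequality, $M^*\in S_t$ for all $t$, except with probability $\delta/2$.

Fix $j$ and write $\kappa=\kappa(2^{-j})$. If $\kappa=0$, no episode has level
$j$, and if $\kappa=\infty$ there is nothing to bound. Otherwise define
\[
W_t=\sum_{(M,M')\in\mathcal C^j_t}\big(\ell_t(M)\ell_t(M')\big)^{1/4}.
\]
When $\pi$ is played, the term for $(M,M')$ is multiplied by a random factor.
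Since $(xy)^{1/4}\le(\sqrt x+\sqrt y)/2$, this factor has mean at most
\[
1-\tfrac12D\big(M(\pi),M^*(\pi)\big)-\tfrac12D\big(M'(\pi),M^*(\pi)\big).
\]
The sets $\mathcal C^j_t$ shrink with $t$, so $W_t$ is a supermartingale.

Suppose episode $t$ has level $j$. The normalized terms of $W_t$ form a
symmetric distribution on pairs, whose marginal $q$ is the law of $M_t$.
Ordering each pair so that $\Delta>2^{-j}$ does not change the average of the
marginals. Hence $f(q)\ge1/\kappa$. By \eqref{ref} with $Q=M^*$,
\[
\E[W_{t+1}\mid\F_t]\le W_t\big(1-f(q)/2\big)\le W_te^{-1/(2\kappa)}.
\]

Let $n_t$ count the episodes of level $j$ before $t$. We have shown that
$W_te^{n_t/(2\kappa)}$ is a nonnegative supermartingale, and it starts at a
value at most $N^2$. Except with probability $\delta/(4j^2)$, it never exceeds
$4j^2N^2/\delta$. In an episode of level $j$, the set $\mathcal C^j_t$ is
nonempty and $\ell_t\ge p_t$, so $W_t\ge(\delta/2N)^{1/2}$. Thus
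$n_t\le5\kappa\log(2Nj/\delta)$ in every such episode. The total number of
episodes of level $j$ is therefore at most $6\kappa\log(2Nj/\delta)$.

The failure probabilities add up to less than $\delta$. Levels never decrease.
Once the level exceeds $k$, the set $\mathcal C^k_t$ is empty. Since
$M^*,M_t\in S_t$, we then have $\Delta(M^*,M_t)\le2^{-k}$.
\end{proof}

It remains to bound $\kappa$ for MDPs. Consider horizon-$H$ MDPs on arbitrary
state and action spaces, with Markov policies and a common initial distribution.
The reward at stage $h$ lies in $[0,c_h]$, where $\sum_hc_h\le1$. The class has
\emph{coverability} $C$ \cite{xie} if, for each model and stage, one probability
measure $m$ bounds the state--action distribution of every policy by $Cm$. It is
\emph{linear of dimension} $C$ if the mean rewards and transition kernels of all
models are linear in one bounded feature map $\phi(s,a)\in\mathbb R^C$.

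\begin{proposition}\label{mdp}
In both cases, $\kappa(\eps)\le128H^2C/\eps^2$.
\end{proposition}

\begin{proof}
Let $\nu$ be carried by pairs with $\Delta>\eps$, and put $p=\bar\nu$. By
averaging, there is a model $M^\circ$ with
$\iint D(M(\pi_{M'}),M^\circ(\pi_{M'}))\,p(dM)p(dM')\le f(p)$. For
$(M^0,M^1)\sim\nu$,
\[
\eps<\Delta(M^0,M^1)+\Delta(M^1,M^0)
\le\sum_{i,k\in\{0,1\}}\big|V_{M^i}(\pi_{M^k})-V_{M^\circ}(\pi_{M^k})\big| .
\]
Take $i,k$ to be independent fair bits, and set $M=M^i$ and $\pi=\pi_{M^k}$.
Then $M^i$ and $M^k$ both have law $p$, and
$\E|V_M(\pi)-V_{M^\circ}(\pi)|\ge\eps/4$.

Let $\omega_h^\pi$ be the stage-$h$ state--action distribution of $\pi$ in
$M^\circ$. Let $M_h(x)$ be the law of the reward and next state at the pair $x$.
Subtracting the Bellman equations gives
\[
V_M(\pi)-V_{M^\circ}(\pi)=\sum_h\int\xi_h\,d\omega^\pi_h,
\qquad
\xi_h(x)=\big(\E_{M_h(x)}-\E_{M_h^\circ(x)}\big)\big[r+V^\pi_{M,h+1}(s')\big].
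\]
The bracket lies in $[0,1]$, so $\xi_h(x)^2\le2D(M_h(x),M^\circ_h(x))$.

For any policy $\pi'$ we have
$\int D(M_h(x),M^\circ_h(x))\,d\omega_h^{\pi'}\le4D(M(\pi'),M^\circ(\pi'))$. To
see this, compare both $\omega_h^{\pi'}\otimes M_h$ and
$\omega_h^{\pi'}\otimes M_h^\circ$ with the law of the stage-$h$ transition
under $M(\pi')$. By data processing, each is within
$\sqrt{D(M(\pi'),M^\circ(\pi'))}$ of that law in the metric $\sqrt D$. Now let
$\pi'$ be a copy of $\pi$ that is independent of $(M,\pi)$. Then
\[
\E\int\xi_h^2\,d\omega_h^{\pi'}\le8f(p).
\]

In the coverable case, let $w_\pi=d\omega_h^\pi/dm\le C$ and $\bar w=\E w_\pi$.
By Cauchy--Schwarz,
\[
\E\Big|\int\xi_h\,d\omega_h^\pi\Big|
\le\Big(\E\int\frac{w_\pi^2}{\bar w}\,dm\Big)^{1/2}
\Big(\E\int\xi_h^2\,\bar w\,dm\Big)^{1/2}\le\sqrt{8Cf(p)}.
\]
In the linear case, $\xi_h=\langle\phi,v\rangle$ for a random vector $v$. Put
$X=\int\phi\,d\omega_h^\pi$ and $\Sigma=\E XX^\top$. Then
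\[
\E|\langle X,v\rangle|\le(\E X^\top\Sigma^+X)^{1/2}(\E v^\top\Sigma v)^{1/2}
\le\sqrt{8Cf(p)},
\]
because $\E v^\top\Sigma v=\E(\int\xi_h\,d\omega_h^{\pi'})^2$. In both cases,
summing over $h$ gives $\eps/4\le H\sqrt{8Cf(p)}$.
\end{proof}

With $A$ actions, contextual bandits with i.i.d.\ contexts and any reward class
have $C\le A$. Tabular MDPs with $S$ states have $C\le SA$. MDPs of rank $d$
have $C\le2dA$ even when the features are unknown. The reason is that their
state distributions at each stage span a space of dimension at most $d$. They
are therefore combinations of at most $d$ of them, with coefficients in $[-2,2]$
(choose a basis of nearly maximal determinant).

\begin{table}[ht]
\centering\small
\caption{Earlier guarantees and those proved here. The last two rows count
episodes, for $N$ models and $\eps$ a power of two. They omit logarithms of
$\kappa$ and $1/\eps$, and for TS also of $1/\delta$.}
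\medskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Model class}&\textbf{Guarantee}\\\hline
TS \cite{ovr}&bounded eluder dimension&cumulative Bayesian regret\\
TS \cite{rvr}&bounded information ratio&cumulative Bayesian regret\\
TS \cite{goo}&tabular, linear mixture&minimax cumulative Bayesian regret\\
Optimistic TS \cite{zhang22,az,lzg}&bounded decoupling coefficient&cumulative regret\\
Elimination \cite{liu}&bandits, linear bandits, tabular&all later episodes\\\hline
TS (Theorem~\ref{main})&any&each episode after $\kappa(\eps)\log N/\delta$\\
TSDB (Theorem~\ref{bonus})&any finite&all episodes after $\kappa(\eps)\log(N/\delta)$\\\hline
\end{tabular}
\end{table}

\section{ARGUMENTS ON REGRET}

Suppose that $\kappa(u)\le d/u^2$ for all $u$. Integrating
Theorem~\ref{main}(a) over $\eps$ gives the last-iterate rate
\[
\E\,\Delta(M^*,M_t)\le2\sqrt{3dL_t/t}\qquad\text{for every }t.
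\]
The Bayesian regret of TS is therefore $O(\sqrt{dTL_T})$.

TSDB has regret of the same order. On the event of Theorem~\ref{bonus}, an
episode of level $j$ costs at most $2^{1-j}$. So for every $k$ the regret is at
most $2^{-k}T+24d\,2^k\log(2Nk/\delta)$. Optimizing over $k$, and using the
trivial bound $T$ for small $T$, gives $O(\sqrt{dT\log(NT/\delta)})$.

In general, regret is governed by a different quantity, in which the two models
are drawn independently. Let
\[
r(p)=\iint\Delta(M,M')\,p(dM)p(dM'),
\qquad
\kappa^\times(\eps)=\sup\{1/f(p):r(p)>\eps\},
\]
with $\sup\emptyset=0$. Part (a) below is the information-ratio argument of
Russo and Van Roy \cite{rvr} in Hellinger form. Part (b) is a converse to it,
valid on every class.

\begin{theorem}\label{regret}
For TS on any model class:
\begin{enumerate}
\item[(a)] For every prior,
$\E\sum_{t\le T}\Delta(M^*,M_t)\le\eps T+\kappa^\times(\eps)\log(eN_T)$.
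\item[(b)] If $T<\eps\kappa^\times(\eps)/3200$, then for some prior, with no
side information, $\E\,\Delta(M^*,M_t)\ge\eps/8$ for every $t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\E\,\Delta(M^*,M_t)=\E\,r(p_t)$. If $\kappa^\times(\eps)<\infty$,
then $r(p)\le\eps+\kappa^\times(\eps)f(p)$ for every $p$, since $r\le1$. Now
apply Theorem~\ref{sum}.

(b) By the approximation in Section 2, there is a finitely supported $\mu$ with
$r(\mu)>\eps$ and $3200\,Tf(\mu)\le\eps$. For this prior,
\[
\E\,\Delta(M^*,M_t)=\sum_{M,M'}\mu(M)\mu(M')\Delta(M,M')\,
\E_0\frac{\Lambda_t(M)\Lambda_t(M')}{Z_t}.
\]
Since $\E_0Z_t=1$, Cauchy--Schwarz bounds the last expectation below by
\[
\big(\E_0\sqrt{\Lambda_t(M)\Lambda_t(M')}\big)^2
\ge\tfrac14\big(1-b_t(M)-b_t(M')\big)_+^2
\ge\tfrac14\big(1-2b_t(M)-2b_t(M')\big).
\]
Using $\Delta\le1$ and Lemma~\ref{slow}, we get
$\E\,\Delta(M^*,M_t)\ge\frac14(r(\mu)-1600\,Tf(\mu))\ge\eps/8$.
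\end{proof}

Thus, up to factors polynomial in $1/\eps$ and $\log N$, the time TS needs to
reach small average regret is determined by $\kappa^\times$. Its PAC time at
fixed confidence is determined by $\kappa$.

\section{ANALYSIS OF TWO DOMAINS}

The first domain separates regret from PAC time. The second shows that the
factors $\log N$ and $1/\delta$ in Theorem~\ref{main} are both needed in
general.

\subsection{TWIN WORLD}\label{twin}

There are $N\ge4$ arms, grouped into pairs of twins, and $N$ models. Rewards are
deterministic. In model $i$, arm $i$ pays $1$, its twin pays $0$, and every
other arm pays $1-1/N$.

Playing a suboptimal arm $a$ rules out model $a$, so TS never repeats a
suboptimal arm. Its total regret is at most $2$, under every prior and with any
side information.

Now let $\nu$ be uniform on ordered pairs of twin models, for which $\Delta=1$.
Two models can disagree about an arm only if it belongs to the pair of one of
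them. So $f(\bar\nu)\le4/N$, and $\kappa(\eps)\ge N/4$ for all $\eps<1$. By
Theorem~\ref{main}, $T(\eps,\delta)\ge N/6400$ for $\delta<1/16$. A class can
therefore have constant regret and a PAC time exponential in $\log N$.

\subsection{HIDDEN-COORDINATE WORLD}

Let $K\ge1$, $m\ge256$, $\eps\le1/16$ and $\delta\le2^{-10}$. The horizon is
two, policies are deterministic, and the only reward is a Bernoulli variable at
the end. At the start, the agent takes either a safe action, which leads to mean
reward $1/2$, or one of $K$ risky actions. Risky action $i$ leads to the state
$(i,x)$, with $x$ uniform on $\{\pm1\}^m$. There the agent chooses
$a\in\{\pm1\}$.

In the null model, the mean reward after any risky action is
$\bar r=1/2-2\eps$. Model $(i,j)$, for $i\le K$ and $j\le m$, differs only after
risky action $i$, where the mean is $\bar r+4\eps ax_j$. The safe action is
optimal in the null model and $2\eps$-suboptimal in all others. The prior gives
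mass $1-8\delta$ to the null model and spreads the rest uniformly. There is no
side information.

Consider TS with a reward bonus. It draws $M_t\sim p_t$ and plays a maximizer
$\pi_t$ of $V_{M_t}(\pi)+\beta_t(\pi)$. The bonus $\beta_t\ge0$ may depend
arbitrarily on the history and on $M_t$. Plain TS is the case $\beta_t=0$. Put
\[
n=\Big\lfloor\frac{\log m}{144\eps^2}\Big\rfloor,
\qquad
T=\Big\lfloor\frac{Kn}{256\delta}\Big\rfloor
=\Theta\Big(\frac{K\log m}{\eps^2\delta}\Big).
\]

\begin{theorem}\label{tight}
Suppose that $\sum_{t\le T}\beta_t(\pi_t)$ has mean at most $\eps Kn/8$ in the
null model. Then in some episode $t>T/2$, the policy $\pi_t$ is more than
$\eps$-suboptimal with probability at least $2\delta$. Also, with probability at
least $4\delta$, the suboptimality averaged over the draw of $M_t$ exceeds
$\eps$ in at least $T/2$ episodes.
\end{theorem}

\begin{proof}
Let $Q$ be the law of the first $T$ episodes in the null model. Each $M_t$ has
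the prior as its marginal law, so $Q(M_t\text{ is not null})\le16\delta$. If
$M_t$ is null and $\pi_t$ is risky, then $\beta_t(\pi_t)\ge2\eps$. Under $Q$,
the expected number of risky episodes is therefore at most
$16\delta T+Kn/16\le Kn/8$.

Let $y_t$ be the probability that $\pi_t$ is risky given $\F_t$. Let
$\mathcal E_i$ be the event that $\sum_{t\le T}y_t\le T/4$ and that action $i$
is used at most $n$ times. By Markov's inequality and $T\ge Kn/(512\delta)$,
\[
\frac1K\sum_iQ(\mathcal E_i^c)\le\frac18+\frac{Kn}{2T}
\le\frac18+256\delta\le\frac38 .
\]

Let $Q_{ij}$ be the law of the history when the first $n$ uses of action $i$
follow model $(i,j)$ and everything else follows the null model. It gives
$\mathcal E_i$ the same probability as model $(i,j)$ does. Each of those uses,
with reward $z$, multiplies $dQ_{ij}/dQ$ by
\[
1+4\eps ax_j\,\frac{z-\bar r}{\bar r(1-\bar r)} .
\]
Under $Q$, given the history before $x$ is drawn, the product of these factors
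for $j$ and $j'$ has mean
$1+16\eps^2\,\E[x_jx_{j'}]/(\bar r(1-\bar r))$. This equals $1$ if $j\ne j'$,
and is at most $1+72\eps^2$ if $j=j'$. Hence
\[
\chi^2\Big(\frac1m\sum_jQ_{ij}\ \Big\|\ Q\Big)\le\frac{e^{72\eps^2n}}m
\le m^{-1/2},
\]
and the total variation distance is at most $\frac12m^{-1/4}\le1/8$.

It follows that, given that $M^*$ is not null, $\sum_{t\le T}y_t\le T/4$ with
probability at least $1/2$. So with probability at least $4\delta$, the model is
not null and $\sum_{t\le T}y_t\le T/4$. On this event at least $T/2$ episodes
have $y_t<1/2$, and each of them has average suboptimality at least
$2\eps(1-y_t)>\eps$. On the same event, the average of $1-y_t$ over
$T/2<t\le T$ is at least $1/2$. Taking expectations shows that the average error
probability over those episodes is at least $2\delta$.
\end{proof}

This class has $N=Km+1$ and coverability at most $4K$, so
$\kappa(\eps)=O(K/\eps^2)$. When $m\ge K/(\eps\delta)$, the upper bound of
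Theorem~\ref{main} is attained up to an absolute constant.

The theorem also covers bonuses like that of TSEB, which is at most a constant
divided by the visit count. For fixed $K$ and $m$, such a bonus adds up to
$O(\log T)$. Take $\delta=\eps\to0$. The hypothesis then holds, and with
probability at least $4\delta$ there are $\Omega(\eps^{-3})$ suboptimal
episodes. So the finite-horizon analogue of the $O(\eps^{-2}\log(1/\delta))$
bound stated in \cite{tseb} cannot hold for all priors.

\section{RELATED WORK}

Earlier PAC results for Bayesian exploration change the algorithm. BEB
\cite{kolter} and the variance-based method of \cite{sorg} add bonuses to the
mean model, and BOSS \cite{boss} merges several samples. TSEB \cite{tseb} adds a
bonus to a single sample. From it we take the question, and the idea of
measuring progress by the discrepancy of a sampled model. We use none of its
theorems.

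Dann et al.\ \cite{dann} showed that regret bounds and PAC bounds do not convert
into one another optimally. Liu et al.\ \cite{liu} introduced uniform
last-iterate guarantees and obtained them by elimination, for bandits, linear
bandits and tabular MDPs. Theorem~\ref{bonus} gives a guarantee of that type for
every finite class.

The closest analyses of unmodified TS bound cumulative Bayesian regret
\cite{orv,ovr,rvr}. Goo and Hong \cite{goo} recently obtained the minimax
leading term for tabular and linear-mixture MDPs under arbitrary priors. Our
general bounds have a worse dependence on the size of a tabular MDP than theirs,
but they apply to single episodes and to any class. The martingale property of
the sampling probabilities of TS was used by Sellke and Slivkins \cite{sellke}
to study incentives. Fan and Glynn \cite{fan} showed that asymptotically
regret-optimal bandit algorithms have heavy regret tails, a frequentist relative
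of Theorem~\ref{tight}.

The model-class framework, and the use of Hellinger distance to a reference
model, follow Foster et al.\ \cite{foster}. Their decision--estimation
coefficient concerns the best possible algorithm, whereas $\kappa$ concerns TS.
The Cauchy--Schwarz steps in Proposition~\ref{mdp} are the known decoupling
argument \cite{rvr,zhang22,foster,xie}. Decoupling also underlies the regret
bounds for optimistically tilted posteriors \cite{zhang22,az,lzg}. The new step
is Lemma~\ref{couple}, which applies it to the coupling between the truth and a
\emph{future} sample. We know of no earlier last-iterate guarantee for TS on
general model classes, and no earlier lower bound for TS that holds on every
class.

Measuring progress on weighted pairs of incompatible hypotheses is an idea from
active learning \cite{dasgupta,golovin}. Sampling conditionally on disagreement
is the idea behind top-two TS \cite{russo}. TSDB combines these with a tempered
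likelihood.

\section{CONCLUSION}

On any model class, the conflict dimension determines the PAC time of Thompson
sampling at fixed confidence, up to a logarithmic factor in the size of the
class and in the dimension. For coverable and linear MDPs this dimension is
polynomial, so TS needs no bonus to be PAC there. Low regret is a weaker
property in general, because it involves only independent pairs of models. A
disagreement bonus improves the dependence on the confidence from $1/\delta$ to
$\log(1/\delta)$.

Three limitations remain. The guarantees for plain TS assume that the prior is
correct. The converse in Theorem~\ref{main}(b) uses one piece of side
information, and we have not characterized the PAC time of every class without
it. Finally, an efficient implementation of TSDB on structured classes is open.

\end{document}
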